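# In the unbounded plane, a noisy Vicsek flock keeps returning to near-perfect order if and only if it evaporates

Claude

*Autonomous unpublished manuscript*

***Abstract*** – Chen proved that a class of noisy Vicsek-type systems in the unbounded plane switch between order and disorder infinitely often, and that their neighbor graphs are not uniformly jointly connected. We show how far these conclusions can be strengthened. We consider $n$ agents with arbitrary finite-range weights and i.i.d. angular noise whose density is bounded below on $[-\eta,\eta]$. For every $\eta>0$, the order parameter has upper limit $1$ if and only if the flock evaporates, up to a null event. Evaporation is almost sure for the linear averaging rule, and for Vicsek's rule when $\eta>\pi/2-\pi/n$, which includes Gaussian noise of any variance. On the event of evaporation, the number of contacts up to time $t$ is of order $\log t$ in probability, and eventually no three agents are connected. The union of the neighbor graphs over $[t,t^\alpha]$ converges in law to the Erdős–Rényi graph $G(n,1-1/\alpha)$. The long-run mean length of an order–disorder cycle is exponential in $n$, with an explicit exponent that does not depend on the noise, the speed, the radii or the weights.

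## 1. Introduction

"Alignment alone cannot hold a group together in open space" [1]. This is the standard view of the self-propelled particle (SPP) system of Vicsek *et al.* [2], and it is the reason why attractive forces are added to models of finite flocks [1, 3]. It rests on simulations and physical arguments. Mathematical work has mostly concerned the headings. Jadbabaie *et al.* [4] obtained consensus for a noiseless linearized system under a joint connectivity assumption. Tahbaz-Salehi and Jadbabaie [5] studied the recurrence of connectivity for the noiseless model on a torus, and Su *et al.* [6] studied synchronization in mean in a bounded square.

The closest earlier work is that of Chen [7], who analyzed the noisy model by treating the noise as a control input. He considered Vicsek's vector averaging rule (System I) and a linear averaging rule (System II). For System II, and for System I with noise amplitude $\eta>\pi/2-\pi/n$, he proved three results in the plane:

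- order and disorder alternate forever, and the cycle lengths have geometric tails [7, Theorem 4.6];
- the neighbor graphs are not uniformly jointly weakly connected [7, Theorem 4.11];
- the flock bifurcates and merges infinitely often, in the sense of its headings [7, Theorem 4.12].

These results leave open whether the agents reassemble when order returns, how long a cycle takes, and which growing time windows restore joint connectivity. We answer these questions for i.i.d. noise with a density bounded below near zero and for positive interaction radii.

First, we show that near-perfect order recurs exactly when the flock evaporates, meaning that the smallest distance between agents is unbounded in time (Theorem 5.3). This equivalence holds for every noise amplitude. Under Chen's condition on $\eta$, evaporation is almost sure. An evaporating flock stays within distance $O(\log t\,\log\log\log t)$ of $n$ independent agents, and its neighbor graph eventually has at most one edge (Theorem 5.2). Thus, for $n\ge3$, recurrent merging cannot be strengthened to merging in space.

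Second, we find the exact scale of joint connectivity. Conditionally on evaporation, the graph of contacts during $[t,t^\alpha]$ converges in law to $G(n,1-1/\alpha)$ (Theorem 5.5). Every pair meets infinitely often, but no window of polynomial length gives joint connectivity with probability tending to $1$.

Third, we give a lower bound on the long-run mean cycle length of an evaporating flock, sharp up to a factor independent of $n$ for large $n$ (Theorem 5.6). It forces the constants in Chen's tail estimate to deteriorate exponentially in $n$, however small the noise and however large the radii.

For independent lattice walks, the corresponding phenomena are known. Erdős and Taylor [8] found the logarithmic number of returns in the plane, and Dvoretzky and Erdős [9] found the rate of escape in higher dimensions. Cox and Griffeath [10] used the time scale $t^\alpha$ for coalescing walks, and Lygkonis and Zygouras [11] proved that the collision counts of different pairs are asymptotically independent. Our agents interact in a nonreversible and possibly history-dependent way, so the rarity of their interactions must itself be proved. We combine Chen's control method with three standard tools: logarithmic Lyapunov functions [12], perturbed test functions [13] and coupling [14]. The main additional step is to impose a finite budget on the influence of third parties on each pair, and then to show that a dilute flock is unlikely ever to exhaust it.

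Section 2 gives the models and definitions. Section 3 compares the agents with free agents, and Section 4 analyzes systems that respect the budget. Section 5 contains the main results, and Section 6 concludes. Two auxiliary lemmas are proved in the appendices.

## 2. Models and Definitions

### 2.1 The Vicsek Model and Heterogeneous SPP Systems

Identify the plane with $\mathbb C$ and write $u(\theta)=\cos\theta+\sqrt{-1}\sin\theta$. Agent $i$ has position $X_i(t)\in\mathbb C$ and heading $\theta_i(t)\in[-\pi,\pi)$, which evolve by
$$
\theta_i(t+1)=\widetilde\theta_i(t)+\xi_i(t)\pmod{2\pi},\qquad X_i(t+1)=X_i(t)+v\,u(\theta_i(t+1)).
$$
As in [7], the local average is
$$
\widetilde\theta_i(t)=\arg\sum_j f_{ij}(t)u(\theta_j(t))\quad\text{(System I)},\qquad
\widetilde\theta_i(t)=\frac{\sum_j f_{ij}(t)\theta_j(t)}{\sum_j f_{ij}(t)}\quad\text{(System II)}.
$$
If the sum in System I vanishes, we set $\widetilde\theta_i(t)=\theta_i(t)$. The weights are nonnegative, $f_{ii}(t)>0$, and $f_{ij}(t)=0$ when $|X_i(t)-X_j(t)|>r_i$. The original Vicsek model is System I with equal radii, equal weights on all neighbors, and uniform noise.

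The state and the weights at time $t$ are $\mathcal F_t$-measurable, for a filtration $(\mathcal F_t)$. The noise vector $\xi(t)$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. In particular, the weights may depend on the whole past. Throughout the paper we assume:

**(A)** $n\ge2$, $v>0$, all $r_i>0$, and the initial state is arbitrarily given. The $\xi_i(t)$ are i.i.d. with a law $\nu$ that dominates $\rho$ times Lebesgue measure on $[-\eta,\eta]$, for some $\rho,\eta>0$.

Statements apply to both systems unless one is named. Put $\eta_0=\min\{\eta,1\}$ and $r_{\max}=\max_i r_i$. Positive constants $c,C$ may change from line to line. They depend on the parameters in (A), but never on the weights or the initial state. A system restarted at a stopping time is again a system of the same kind, so our estimates also hold conditionally at stopping times.

### 2.2 Order, Contact and Evaporation

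The order parameter is $\varphi(t)=\frac1n|\sum_i u(\theta_i(t))|$. Let $d_{\theta(t)}$ be the length of the shortest closed arc containing all headings.

For a pair $e=\{i,j\}$ put $D_e(t)=|X_i(t)-X_j(t)|$. Let $D_{\min}(t)$ and $D_{\rm sec}(t)$ be the smallest and second smallest of these $\binom n2$ numbers, with $D_{\rm sec}=\infty$ if $n=2$.

The pair $e$ is *in contact* at time $t$ if $D_e(t)\le\max\{r_i,r_j\}$. The pairs in contact are the edges of the undirected neighbor graph $\widetilde G(t)$. Write $\widetilde G[s,t]$ for the union of these graphs over the integer times in $[s,t]$. Let $N_e(t)$ count the contact times of $e$ in $[0,t)$, and put $N(t)=\sum_eN_e(t)$.

**Definition 2.1.** The flock *evaporates* on the event
$$\mathcal V=\Big\{\limsup_{t\to\infty}D_{\min}(t)=\infty\Big\}.$$

We use Lévy's zero–one law in the following form. If $A\in\sigma(\bigcup_t\mathcal F_t)$ and $c>0$, then $A$ holds almost surely on the event that $P(A\mid\mathcal F_t)\ge c$ for infinitely many $t$.

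## 3. Transform to Free Agents

A system is *free* if $f_{ij}\equiv0$ for $i\ne j$. Its agents are independent, and we denote their positions and headings by $Z_i(t)$ and $\psi_i(t)$. A set $\mathcal A$ of agents is *closed* at time $t$ if $f_{ij}(t)=0$ for all $i\in\mathcal A$ and $j\notin\mathcal A$.

The first lemma uses the control method of [7]. Parts (i) and (iii) adapt Lemmas 4.1, 4.2 and 4.5 of that paper.

**Lemma 3.1.** For every $R>0$ and every sufficiently large integer $T$ there is $p>0$, independent of the weights and the initial state, such that (i) and (ii) hold.

(i) Let $\mathcal A$ be almost surely closed during $[0,T)$. For System I, suppose also that the initial headings of $\mathcal A$ lie in a closed half circle. Then, with probability at least $p$, all distances within $\mathcal A$ exceed $R$ at time $T$.

(ii) Let the pair $e$ be almost surely closed during $[0,T)$, with $D_e(0)\le R$. Then, with probability at least $p$, it has a contact in $[0,T]$.

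(iii) If $\eta>\pi/2-\pi/n$, then $P(d_{\theta(1)}\le\pi)\ge c$.

The proof is given in Appendix A.

Put $a_k=\int u(kx)\,\nu(dx)$. By (A), $|a_1|<1$ and $|a_2|<1$. Set $w=v/(1-a_1)$ and $b=a_1w$, so that $v+b=w$. Whenever $\widetilde\theta_i(t)=\theta_i(t)$, we have
$$
\big[X_i(t+1)+b\,u(\theta_i(t+1))\big]-\big[X_i(t)+b\,u(\theta_i(t))\big]=w\,u(\theta_i(t))\big(u(\xi_i(t))-a_1\big).\tag{3.1}
$$
The right side is bounded and has conditional mean zero.

**Lemma 3.2.** In a free system, for $t\ge1$, $x>0$ and $R\ge1$,
$$
P\Big(\max_{s\le t}|Z_i(s)-Z_i(0)|\ge x\Big)\le C\exp(-cx^2/t),\qquad
\sup_{z\in\mathbb C}P(|Z_i(t)-z|\le R)\le \frac{CR^2}{t}.
$$

The proof is given in Appendix B. The next lemma shows that, on average, each contact costs only a bounded deviation from a free system.

**Lemma 3.3.** On an enlarged probability space there are a free system $(Z,\psi)$ with the same initial state as $(X,\theta)$, and a random variable $W\ge0$ with $P(W\ge x)\le\exp(-x)$, such that for all $t$
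$$
M(t):=\#\{s\le t:\theta(s)\ne\psi(s)\}\le C\,(1+N(t)+W).
$$
Moreover, $|X_i(s)-Z_i(s)|\le2vM(t)$ for all $i$ and all $s\le t$.

**Proof.** We construct the noise $\xi_i'(t)$ of the free system jointly with $\xi_i(t)$, independently over $i$ given the past. Take the representative of $\psi_i(t)-\widetilde\theta_i(t)$ in $[-\pi,\pi)$, and let $h$ be the nearest point to it in $[-\eta_0,\eta_0]$. Let $I$ be the interval of length $\eta_0$ centered at $-h/2$. Both $I$ and $I+h$ lie in $[-\eta_0,\eta_0]$.

Toss a coin with success probability $\rho\eta_0$. On success, take $\xi'_i(t)$ uniform on $I$ and set $\xi_i(t)=\xi_i'(t)+h$. On failure, draw the two variables from the normalizations of $\nu-\rho\,\mathrm{Leb}|_I$ and $\nu-\rho\,\mathrm{Leb}|_{I+h}$, by applying their quantile functions to one uniform variable.

Given the joint past, each noise vector has law $\nu^{\otimes n}$. The construction can therefore be realized over the given system by conditional sampling, and $(Z,\psi)$ is free. A success reduces the angular discrepancy by $\eta_0$ or removes it. If $h=0$, the two noises are equal whatever the coin shows.

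Divide time into blocks of $m=\lceil\pi/\eta_0\rceil$ steps. Call a block

- *unmatched* if $\theta\ne\psi$ at its start;
- *busy* if it contains a contact;
- *lucky* if all its $nm$ coins succeed.

Given the past at its start, a block is lucky with probability $q=(\rho\eta_0)^{nm}$. Among the first $l$ blocks, let $U_l$, $B_l$ and $L_l$ count those that are unmatched, busy, and both unmatched and lucky, respectively.

Every maximal run of unmatched blocks is immediately preceded by a busy block. A lucky block that is not busy ends such a run. Hence $L_l\le2B_l$.

Define $c_0>0$ by $\exp(-c_0)=1-q+q\exp(-1)$. Then $\exp(c_0U_l-L_l)$ is a martingale starting at $1$. By the maximal inequality, $W=\sup_{l\ge0}(c_0U_l-L_l)$ has the stated tail, and $c_0U_l\le2B_l+W$.

For $l=\lfloor t/m\rfloor$ we have $B_l\le N(t)$ and $M(t)\le m(U_l+B_l+1)$. This proves the first assertion. The second follows by summing the velocities. $\square$

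## 4. Analysis of Tame Systems

Let $J_e(t)=0$ if the pair $e$ is closed at time $t$, and $J_e(t)=1$ otherwise. We measure the influence of third parties by
$$
S=\sum_{t\ge0}\sum_e\frac{J_e(t)}{1+D_e(t)}.\tag{4.1}
$$
When $S$ is small, the logarithm of a large distance is nearly a martingale.

**Lemma 4.1.** There are constants $R_0\ge r_{\max}+2v+1$ and $\kappa_0>0$ with the following property. Suppose that $S\le\kappa_0$ almost surely and $D_e(0)>R_0$. Let $\sigma=\inf\{t:D_e(t)\le R_0\}$. Then, for every integer $T\ge0$,
$$
\big|\mathbb E\log D_e(\sigma\wedge T)-\log D_e(0)\big|\le1.
$$

**Proof.** For $e=\{i,j\}$ put
$$
Y=X_i-X_j+b\big(u(\theta_i)-u(\theta_j)\big),\qquad Q=u(2\theta_i)+u(2\theta_j).
$$
Then $\big||Y|-D_e\big|\le2|b|$, and $\Delta=Y(t+1)-Y(t)$ is bounded. Suppose that $D_e(t)>r_{\max}$ and $J_e(t)=0$. Then (3.1) applies to both agents. Writing $\mathbb E_t$ for expectation given $\mathcal F_t$, we get
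$$
\mathbb E_t\Delta=0,\qquad \mathbb E_t\Delta^2=w^2(a_2-a_1^2)Q(t),\qquad \mathbb E_tQ(t+1)=a_2Q(t),
$$
and $\mathbb E_t|\Delta|^2=c_1:=2|w|^2(1-|a_1|^2)>0$.

Let $g_\pm(y)=\log|y|\pm|y|^{-1/2}$, and let $\partial$ be the Wirtinger derivative. For $g=g_\pm$ and large $|Y|$, Taylor's formula reads
$$
g(Y+\Delta)-g(Y)=2\operatorname{Re}(\Delta\,\partial g)+\operatorname{Re}(\Delta^2\partial^2g)+\tfrac14|\Delta|^2\nabla^2g+O(|Y|^{-3}).
$$
To cancel the mean of the second term, define
$$
H_\pm=g_\pm(Y)+\operatorname{Re}\Big(\frac{w^2(a_2-a_1^2)}{1-a_2}\,Q\,\partial^2g_\pm(Y)\Big).
$$
In one step $\partial^2g_\pm(Y)$ changes by $O(|Y|^{-3})$. Also $\nabla^2g_\pm(y)=\pm\frac14|y|^{-5/2}$. Therefore
$$
\mathbb E_tH_\pm(t+1)-H_\pm(t)=\pm\frac{c_1}{16}|Y(t)|^{-5/2}+O(|Y(t)|^{-3}).
$$

We can now choose $R_0$ so large that the following hold.

- If $D_e(t)>R_0$ and $J_e(t)=0$, then $H_+$ has nonnegative drift and $H_-$ has nonpositive drift.
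- If $D_e(t)>R_0$, then $|H_\pm(t+1)-H_\pm(t)|\le C_1/(1+D_e(t))$ for a constant $C_1$, whatever the value of $J_e(t)$.
- If $D_e(t)\ge R_0-2v$, then $|H_\pm(t)-\log D_e(t)|\le1/4$.

Take $\kappa_0=1/(2C_1)$. The steps before $\sigma$ with $J_e=1$ then change $H_\pm$ by at most $1/2$ in total. Hence $\mathbb EH_+(\sigma\wedge T)\ge H_+(0)-1/2$ and $\mathbb EH_-(\sigma\wedge T)\le H_-(0)+1/2$. The third property gives the result. $\square$

Fix $T_1$ and $p$ from Lemma 3.1 with $R=\exp(3)R_0$. Put
$$R_1=R_0+2vT_1,\qquad \kappa=\min\{\kappa_0,\,1/(2+R_1)\}.$$

**Definition 4.2.** A system is *tame* if $S\le\kappa$ almost surely.

Tameness is preserved by restarting at a stopping time. In a tame system, $e$ is closed whenever $D_e\le R_1$, since otherwise one term of (4.1) would exceed $\kappa$.

Call $t$ a *visit* of $e$ if $D_e(t)\le R_0$. Every contact time is a visit. The pair is closed for $T_1$ steps after each visit, and two headings always lie in a closed half circle. Thus Lemma 3.1(i) and (ii) apply to the pair at every visit, for every $\eta>0$.

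**Lemma 4.3.** In a tame system, for $T\ge3$ and $x\ge1$,
$$P\big(N(T)>Cx\log T\big)\le C\exp(-x).$$

**Proof.** Let $s$ be a visit of $e$. With conditional probability at least $p$, we have $\exp(3)R_0<D_e(s+T_1)\le R_1$. Restart the system at time $s+T_1$ on this event. Lemma 4.1 gives
$$
\log R_0+2\le\mathbb E\log D_e(\sigma\wedge T)\le\log R_0+P(\sigma>T)\log(R_1+2vT).
$$
So, with conditional probability at least $c/\log T$ given $\mathcal F_s$, there is no visit in $[s+T_1,s+T_1+T]$. Applying this at the visits numbered $1,T_1+1,2T_1+1,\dots$ yields
$$P(N_e(T)>kT_1)\le(1-c/\log T)^k.$$
Take $k=\lceil x\log T/c\rceil$ and sum over the pairs. $\square$

Take $x=\log T$ and apply Lemma 3.3. In a tame system, with probability at least $1-C/T$,
$$
N(T)\le C\log^2T\qquad\text{and}\qquad\max_i\max_{t\le T}|X_i(t)-Z_i(t)|\le C\log^2T.\tag{4.2}
$$

**Lemma 4.4.** In a tame system, let $T\ge3$, $\ell=\log T$ and $\beta\in(0,1/2)$. Then
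$$
P\big(D_e(T)\le\sqrt T/\ell\big)+P\Big(\max_{t\le T}|D_e(t)-D_e(0)|\ge\sqrt T\,\ell\Big)\le C/\ell^2,\tag{4.3}
$$
$$
P\big(D_{\rm sec}(t)\le t^\beta\text{ for some }t\in[T,2T]\big)\le C_\beta\,T^{2\beta-1}\ell^4.\tag{4.4}
$$

**Proof.** Estimate (4.3) follows from (4.2), Lemma 3.2 and the independence of the free agents.

For (4.4), cover $[T,2T]$ by a grid starting at $T$ with spacing $\lceil T^{2\beta}\rceil$. It has at most $2T^{1-2\beta}$ points. Outside an event of probability at most $C/T+CT\exp(-c\ell^2)$, the bound (4.2) holds at time $2T$, and no free agent moves farther than $T^\beta\ell$ within a grid interval. The event in (4.4) then forces two distinct pairs $e,e'$ of free agents each to be within distance $R=C_\beta T^\beta\ell$ at some grid point.

Choose $i\in e\setminus e'$ and condition on all the other free agents. By Lemma 3.2, the constraint on $e$ has conditional probability at most $CR^2/T$. The constraint on $e'$ does not involve $i$, and it also has probability at most $CR^2/T$. Summing $CR^4/T^2$ over the grid and over $e,e'$ proves (4.4). $\square$

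**Lemma 4.5.** In a tame system, let $\zeta_e\ge0$ be the first contact time of $e$.

(i) If $D_e(0)\le R_0$, then $P(\zeta_e>T)\le C/\log T$ for $T\ge 3$.

(ii) As $T\to\infty$, uniformly over initial states and tame systems,
$$
P(\zeta_e>T)=\min\Big\{1,\frac{2\log(1+D_e(0))}{\log T}\Big\}+o(1).
$$

**Proof.** We may assume that $T$ is large. Put $d=D_e(0)$ and $\ell=\log T$. We first prove the formula in (ii) for the first visit $\sigma$ in place of $\zeta_e$. This is trivial for $d\le R_0$, so let $d>R_0$.

Up to time $\sigma$ we have $D_e\ge1$. Lemma 4.1 and (4.3) give
$$
\log d+1\ge\big(P(\sigma>T)-C/\ell^2\big)\big(\ell/2-\log\ell\big).\tag{4.5}
$$
This is the required upper bound.

For the lower bound, if $d>2\sqrt T\ell$, then (4.3) gives $P(\sigma\le T)\le C/\ell^2$. Otherwise $D_e(T)\le CT$ surely, and $D_e(T)\le3\sqrt T\ell$ outside an event of probability at most $C/\ell^2$. In that case Lemma 4.1 gives
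$$
\log d-1\le\log R_0+P(\sigma>T)\log(3\sqrt T\ell)+C/\ell.
$$
The formula for $\sigma$ follows.

To prove (i), let $0=s_0<s_1<\cdots$ be the visits, with $s_k=\infty$ if there are too few. Apply (4.5) one step after a visit, unless that step is itself a visit. This shows that, given $\mathcal F_{s_k}$, the gap $s_{k+1}-s_k$ exceeds $\sqrt T$ with probability at most $C/\ell$.

Let $A_k$ be the event that $s_k<\infty$ and $e$ has no contact in $[0,s_k]$. Since $s_{k+T_1}\ge s_k+T_1$, Lemma 3.1(ii) gives $P(A_k)\le(1-p)^{\lfloor k/T_1\rfloor}$.

Put $K=\lfloor\sqrt T\rfloor$. If $\zeta_e>T$, then either $A_K$ holds, or there is $k<K$ such that $A_k$ holds and $s_{k+1}-s_k>\sqrt T$. Hence
$$
P(\zeta_e>T)\le P(A_K)+\frac C\ell\sum_{k\ge0}P(A_k)\le\frac C\ell.
$$

Finally, restarting at $\sigma$ and using (i), we obtain
$$P(\sigma>T)\le P(\zeta_e>T)\le P(\sigma>T/2)+C/\ell.$$
This proves (ii). $\square$

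## 5. Results under Open Boundary Conditions

We now drop the assumption of tameness. For $k\ge0$ define the stopping time
$$
\chi_k=\inf\Big\{t\ge k:\ \sum_{s=k}^t\sum_e\frac{J_e(s)}{1+D_e(s)}>\kappa\Big\}.
$$
The *$k$-th cut-off system* has the same initial state and noise as the given system. It uses the given weights before time $\chi_k$ and free weights from time $\chi_k$ on. When restarted at time $k$, it is tame. Its state agrees with that of the given system up to and including time $\chi_k$. The events $\{\chi_k=\infty\}$ increase to $\{S<\infty\}$.

**Lemma 5.1.** Up to a null event, $\mathcal V=\{S<\infty\}$. Moreover, for every $\delta>0$ there is $R$, independent of the weights, such that $D_{\min}(0)\ge R$ implies $P(\mathcal V)\ge1-\delta$.

**Proof.** Apply (4.2), and (4.4) with $\beta=1/3$, to the $0$-th cut-off system. If $l_0$ is large, then with probability at least $1-\delta$ this system satisfies
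$$
N(2^{l+1})\le Cl^2\quad\text{and}\quad \min_{2^l\le t\le2^{l+1}}D_{\rm sec}(t)>2^{l/3}\qquad\text{for all }l\ge l_0.\tag{5.1}
$$
The choice of $l_0$ does not depend on the initial state. Enlarge it so that $2^{l_0/3}>r_{\max}$ and $n^2\sum_{l\ge l_0}Cl^22^{-l/3}\le\kappa$. Take $R>r_{\max}+2v\,2^{l_0}$. If $D_{\min}(0)\ge R$, there is no contact before time $2^{l_0}$.

Suppose that (5.1) holds, that $t\le\chi_0$, and that $J_e(t)=1$ in the given system. Then some pair other than $e$ is in contact at time $t$. Hence $2^l\le t<2^{l+1}$ for some $l\ge l_0$. That other pair is the closest one, so $D_e(t)\ge D_{\rm sec}(t)>2^{l/3}$. For each $l$ there are at most $Cl^2$ such times.

The terms of (4.1) with $t\le\chi_0$ therefore sum to at most $\kappa$, which forces $\chi_0=\infty$. We have shown that
$$
D_{\min}(0)\ge R\quad\Longrightarrow\quad P(S\le\kappa)\ge1-\delta.\tag{5.2}
$$

Take $\delta=1/2$. On $\mathcal V$ we then have $P(S<\infty\mid\mathcal F_t)\ge1/2$ for infinitely many $t$. By Lévy's law, $S<\infty$ almost surely on $\mathcal V$.

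Conversely, (4.3) shows that $D_{\min}(t)\to\infty$ in probability in every cut-off system. Each of these systems thus evaporates almost surely, and so does the given system on $\bigcup_k\{\chi_k=\infty\}$. The last assertion now follows from (5.2). $\square$

Consequently, a property of trajectories that holds almost surely in every cut-off system holds almost surely on $\mathcal V$. In addition,
$$
P(\mathcal V\cap\{\chi_k<\infty\})\to0\qquad(k\to\infty).\tag{5.3}
$$

**Theorem 5.2.** Assume (A). For System I or II, the following hold almost surely on $\mathcal V$.

(i) Every pair has infinitely many contacts, and $N(t)=O(\log t\,\log\log\log t)$.

(ii) For the free system of Lemma 3.3, both $M(t)$ and $\max_i|X_i(t)-Z_i(t)|$ are $O(\log t\,\log\log\log t)$.

(iii) For every $\beta<1/2$, we have $D_{\rm sec}(t)>t^\beta$ for all large $t$. In particular, $\widetilde G(t)$ eventually has at most one edge.

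Moreover, for every pair $e$,
$$
\lim_{\delta\downarrow0}\ \limsup_{t\to\infty}\ P\Big(\mathcal V\cap\Big\{\frac{N_e(t)}{\log t}\notin[\delta,1/\delta]\Big\}\Big)=0.\tag{5.4}
$$

**Proof.** A fixed time shift does not affect these assertions. By Lemma 5.1 and (5.3), it suffices to prove (i), (iii) and (5.4) for tame systems.

Lemma 4.5(ii), applied at every integer time, gives infinitely many contacts for each pair. Now apply Lemma 4.3 with $T=2^{2^l}$ and $x=2\log l$. By the Borel–Cantelli lemma, $N(2^{2^l})\le C2^l\log l$ for all large $l$. Since $N$ is nondecreasing, (i) follows. Summing (4.4) over $T=2^l$ proves (iii) in the same way.

The upper bound in (5.4) is Lemma 4.3. For the lower bound, note that $D_e\le R_0$ one step after a contact. By Lemma 4.5(i), each gap between successive contacts exceeds $\sqrt t$ with probability at most $C/\log t$. A union bound over the first $\lfloor\delta\log t\rfloor$ gaps gives, for large $t$,
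$$
P(N_e(t)<\delta\log t)\le P(\zeta_e>t/2)+C\delta=o(1)+C\delta.
$$

Finally, (ii) follows from (i) and Lemma 3.3, applied to the given system. $\square$

The next theorem identifies evaporation with the recurrence of near-perfect order.

**Theorem 5.3.** Assume (A), with any $\eta>0$. For System I or II, the following events coincide up to null events:

(a) the flock evaporates;

(b) $\limsup_t\varphi(t)=1$ and $\liminf_t\varphi(t)=0$;

(c) $\limsup_t\varphi(t)=1$;

(d) $d_{\theta(t)}\le\pi$ for infinitely many $t$.

Their probability is $1$ for System II, and for System I with $\eta>\pi/2-\pi/n$. In all cases it is positive if $d_{\theta(0)}\le\pi$.

**Proof.** The free headings $\psi(t)$ form a random walk on the $n$-dimensional torus, with the uniform law as invariant law. If $m\eta>\pi$, the $m$-step transition law dominates a positive multiple of the uniform law. This is Doeblin's condition. Hence the fraction of time that $\psi$ spends in a given Borel set converges almost surely to the uniform measure of that set.

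On $\mathcal V$ we have $M(t)=o(t)$, so the same is true of $\theta$. For every $\varepsilon>0$, the conditions $\varphi>1-\varepsilon$ and $\varphi<\varepsilon$ define nonempty open sets of headings. Thus (a) implies (b), and (b) clearly implies (c).

If $\varphi>1-1/n$, every heading makes an acute angle with the mean direction. Thus (c) implies (d).

Fix $R$, and apply Lemma 3.1(i) to the set of all agents. Whenever $d_{\theta(t)}\le\pi$, it gives
$$
P\Big(\sup_sD_{\min}(s)>R\ \Big|\ \mathcal F_t\Big)\ge p(R)>0.\tag{5.5}
$$
Lévy's law, applied for each integer $R$, shows that (d) implies (a).

For System II, (5.5) holds at every time. By Lemma 3.1(iii) the same is true, with a smaller constant, for System I with $\eta>\pi/2-\pi/n$. In both cases $P(\mathcal V)=1$. The last assertion follows from Lemmas 3.1(i) and 5.1. $\square$

Nondegenerate Gaussian noise satisfies (A) with every $\eta$. Under Vicsek's rule with Gaussian noise of any variance, the flock therefore evaporates almost surely.

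**Remark 5.4.** Evaporation does not follow from (A) alone. Consider System I with $n=3$, radii $r_i=10v$, and noise uniform on $[-\eta,\eta]$ with $\eta<\pi/6$. Start the agents at one point with equally spaced headings.

As long as all agents are neighbors and the three angular gaps are less than $\pi$, positive weights can produce any prescribed $\widetilde\theta_j$. Let $x\in\mathbb C^3$ be the vector of positions relative to the centroid. The two vectors $(u(\pm2\pi j/3))_j/\sqrt3$ form an orthonormal basis of the sum-zero subspace. We can thus choose a sign and an angle $\gamma$ such that $\widetilde\theta_j=\gamma\pm2\pi j/3$ satisfies
$$\operatorname{Re}\sum_j\overline{x_j}\,u(\widetilde\theta_j)\le-\sqrt{3/2}\,\|x\|.$$
After the noise is added, the gaps are still less than $\pi$, and
$$
\|x(t+1)\|^2\le\|x(t)\|^2-2\sqrt3\,v\big(2^{-1/2}-\eta\big)\|x(t)\|+3v^2.
$$
So $\|x\|$ does not increase when it is at least $5v$, and it never exceeds $7v$. All distances stay below $10v$, and $P(\mathcal V)=0$.

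We turn to joint connectivity. Let $G(n,p)$ be the random graph on the $n$ agents in which the edges are present independently with probability $p$.

**Theorem 5.5.** Assume (A) and $P(\mathcal V)>0$, and let $\alpha>1$. For System I or II, conditionally on $\mathcal V$,
$$
\widetilde G[t,t^\alpha]\ \longrightarrow\ G(n,1-1/\alpha)\quad\text{in law as }t\to\infty.
$$
Almost surely on $\mathcal V$, the graph $\widetilde G[t,t^\alpha]$ has no edges for infinitely many $t$.

**Proof.** We first work in the $k$-th cut-off system, conditionally on $\mathcal F_k$. Fix a large integer $m$, and put
$$\lambda=\alpha^{1/m},\qquad q=1-1/\lambda,\qquad t_j=\lfloor t^{\lambda^j}\rfloor\quad(0\le j\le m).$$
For $j<m$, let $\mathcal E_j$ be the edge set of $\widetilde G[t_j,t_{j+1}]$. By (4.3), $\log(1+D_e(t_j))/\log t_j\to1/2$ in probability. Lemma 4.5(ii) then gives
$$
P(e\in\mathcal E_j\mid\mathcal F_{t_j})\to q\quad\text{in probability}.\tag{5.6}
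$$

Suppose that two distinct pairs $e,e'$ both belong to $\mathcal E_j$. One of them, say $e$, has its first contact in $[t_j,t_{j+1}]$ no later than the other. Call this time $\zeta$, and fix $\beta\in(0,1/2)$. By (4.4), $D_{e'}(\zeta)\ge t_j^\beta$ outside an event of probability $o(1)$. When this inequality holds, Lemma 4.5(ii) shows that, given $\mathcal F_\zeta$, the pair $e'$ has a contact within the next $t_{j+1}$ steps with probability at most $1-2\beta/\lambda+o(1)$. Summing over the two possible orders and letting $\beta\uparrow1/2$, we get
$$
\limsup_{t\to\infty}P(e,e'\in\mathcal E_j)\le2q^2.\tag{5.7}
$$

Let $F$ be a set of pairs, and take $m$ so large that $|F|q\le1$. The Bonferroni inequalities, (5.6) and (5.7) give
$$
\limsup_{t\to\infty}\mathbb E\big|P(\mathcal E_j\cap F=\emptyset\mid\mathcal F_{t_j})-(1-|F|q)\big|\le|F|^2q^2.
$$
Conditioning successively on $\mathcal F_{t_{m-1}},\dots,\mathcal F_{t_0}$ yields
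$$
\limsup_{t\to\infty}\big|P(\widetilde G[t,t^\alpha]\text{ has no edge in }F)-(1-|F|q)^m\big|\le m|F|^2q^2.
$$
As $m\to\infty$ we have $mq\to\log\alpha$. The probability of having no edge in $F$ therefore tends to $\alpha^{-|F|}$. By inclusion–exclusion, this is convergence to $G(n,1-1/\alpha)$.

Now fix a graph, and let $p_*$ be its probability under $G(n,1-1/\alpha)$. Let $B_t$ and $B_t^k$ be the events that $\widetilde G[t,t^\alpha]$ equals this graph in the given system and in the $k$-th cut-off system. Choose $A_k\in\mathcal F_k$ with $P(A_k\triangle\mathcal V)\to0$. We have proved that $P(A_k\cap B_t^k)\to P(A_k)p_*$ as $t\to\infty$. Also
$$
|P(\mathcal V\cap B_t)-P(A_k\cap B_t^k)|\le P(A_k\triangle\mathcal V)+P(\mathcal V\cap\{\chi_k<\infty\}).
$$
Let $t\to\infty$ and then $k\to\infty$. By (5.3), the first assertion follows.

In the $k$-th cut-off system, the same convergence holds conditionally on every $\mathcal F_s$ with $s\ge k$. By the reverse Fatou lemma, the conditional probability of infinitely many edgeless windows is at least $\alpha^{-\binom n2}$. Lévy's law makes this event almost sure, and Lemma 5.1 transfers it to $\mathcal V$. $\square$

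By monotonicity, Theorem 5.5 gives an exact criterion for deterministic window lengths $L(t)\ge1$:
$$
P\big(\widetilde G[t,t+L(t)]\text{ is connected}\mid\mathcal V\big)\to1\quad\Longleftrightarrow\quad\frac{\log L(t)}{\log t}\to\infty.
$$
For comparison, [7, Theorem 4.11] excludes uniform joint connectivity over windows of bounded length.

Finally we consider the switching times of [7]. Fix $\varepsilon\in(0,1/2)$ and put $\tau_0=0$. Let $\tau_k$ be the first time after $\tau_{k-1}$ at which $\varphi\ge1-\varepsilon$ if $k$ is odd, or $\varphi\le\varepsilon$ if $k$ is even. For independent uniform angles $U_1,\dots,U_n$, define
$$
p_n=P\Big(\Big|\sum_{i=1}^nu(U_i)\Big|\ge(1-\varepsilon)n\Big),\qquad
\mathcal I(x)=\sup_{h\ge0}\big\{hx-\log\mathbb E\exp(h\cos U_1)\big\}.
$$

**Theorem 5.6.** Assume (A). There is a finite constant $\mu=\mu(n,\nu,\varepsilon)$ such that, for System I or II, almost surely on $\mathcal V$,
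$$
\frac{\tau_{2k}}k\to\mu\qquad\text{and}\qquad\frac1t\#\{s\le t:\varphi(s)\ge1-\varepsilon\}\to p_n.
$$
We always have $\mu\ge1/p_n$. If $n\ge8/\varepsilon^2$, then $\mu\le2m/p_n$, where $m$ is the least positive integer with $|a_1|^m\le\varepsilon/2$. Consequently, for fixed $\nu$ and $\varepsilon$,
$$
\lim_{n\to\infty}\frac1n\log\mu=\mathcal I(1-\varepsilon)>0.
$$

**Proof.** The limit for the fraction of time was established in the proof of Theorem 5.3.

Let $\mathcal O$ and $\mathcal D$ be the disjoint sets of heading vectors with $\varphi\ge1-\varepsilon$ and $\varphi\le\varepsilon$. For a sequence $\omega$ of heading vectors, let $K_\omega(t)$ be the largest $k$ for which $\omega(1),\dots,\omega(t)$ has a subsequence of length $2k$ lying alternately in $\mathcal O$ and $\mathcal D$, starting in $\mathcal O$. Then $K_\theta(t)=\max\{k:\tau_{2k}\le t\}$. Changing one term of $\omega$ changes $K_\omega(t)$ by at most $1$. Hence, on $\mathcal V$,
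$$|K_\theta(t)-K_\psi(t)|\le M(t)=o(t).$$

Call $s$ a *departure* if $\psi(s)\in\mathcal O$ and the next term of $\psi$ that lies in $\mathcal O\cup\mathcal D$ lies in $\mathcal D$. The number of departures in $[1,t]$ differs from $K_\psi(t)$ by at most $1$. Let $q_*$ be the probability that $0$ is a departure for the stationary walk.

By Doeblin's condition, the stationary walk is ergodic, and a walk from any initial state can be coupled to agree with it eventually. Thus $K_\psi(t)/t\to q_*$ almost surely. Clearly $q_*\le p_n$.

If $\psi(0)\in\mathcal O$ and $\psi(l)\in\mathcal D$, there is a departure in $[0,l)$. For the stationary walk this gives
$$
P(\psi(0)\in\mathcal O,\ \psi(l)\in\mathcal D)\le l\,q_*.\tag{5.8}
$$
The left side is positive for large $l$, so $q_*>0$. It follows that $\tau_{2k}/k\to\mu:=1/q_*\ge1/p_n$ on $\mathcal V$.

Given $\psi(0)$, the variables $u(\psi_i(m))$ are independent, with means $a_1^mu(\psi_i(0))$. Their average has a mean of modulus at most $\varepsilon/2$ and variance at most $1/n$. If $n\ge8/\varepsilon^2$, Chebyshev's inequality gives $P(\psi(m)\in\mathcal D\mid\psi(0))\ge1/2$. Then (5.8) yields $p_n/2\le mq_*$, which is the upper bound on $\mu$.

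By Cramér's theorem in $\mathbb R^2$ [15], the averages $\frac1n\sum_iu(U_i)$ satisfy a large deviation principle with rate function $z\mapsto\mathcal I(|z|)$. The function $\mathcal I$ is continuous and increasing on $[0,1)$ and vanishes only at $0$. Hence $\frac1n\log p_n\to-\mathcal I(1-\varepsilon)$, and the last assertion follows. $\square$

**Corollary 5.7.** Assume (A), and consider System II, or System I with $\eta>\pi/2-\pi/n$. Suppose that $c\in(0,1)$ and a positive integer $T$ satisfy the estimate of [7, Theorem 4.6]:
$$
P(\tau_{2k+2}-\tau_{2k}>t)\le(1-c)^{\lfloor t/T\rfloor}\qquad\text{for all }k,t\ge0.
$$
Then $T/c\ge1/p_n=\exp\big(n\,\mathcal I(1-\varepsilon)+o(n)\big)$.

**Proof.** Summing the tails gives $\mathbb E\tau_{2k}\le kT/c$. By Theorem 5.3, $P(\mathcal V)=1$. Fatou's lemma and Theorem 5.6 give $1/p_n\le\mu\le T/c$. $\square$

The number $p_n$ depends only on $n$ and $\varepsilon$. The lower bound therefore remains valid when the noise, the speed, the radii and the weights are chosen as functions of $n$.

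## 6. Conclusion

In the unbounded plane and under assumption (A), a flock that keeps returning to near-perfect order has evaporated. Its ordered states then occur exactly as often as those of independent agents, and its contacts over $[t,t^\alpha]$ form an Erdős–Rényi graph in the limit. These facts set sharp limits on the switching, merging and connectivity results of [7].

We have not decided whether $P(\mathcal V)=1$ for the original Vicsek model with $n\ge3$ and uniform noise of amplitude $\eta\le\pi/2-\pi/n$. Chen conjectured that his condition on $\eta$ can be removed [7, Remark 4.3]. By Theorem 5.3, almost sure switching between near-perfect order and disorder in this range is equivalent to almost sure evaporation. Our limits are also taken with $n$ fixed, and they do not estimate how long a dense flock takes to disperse.

## Appendix A. Proof of Lemma 3.1

Suppose that at each of $T$ steps we prescribe, for each agent and as a function of the past, a subinterval of $[-\eta,\eta]$ of length $2\delta$. By (A), all noises fall in their prescribed intervals with probability at least $(2\rho\delta)^{nT}$. This is the principle behind [7, Lemma 3.3]. It thus suffices to give controls that tolerate a fixed error.

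(i) For System I, the headings of $\mathcal A$ lie in an arc with some center $\theta^*$ and half-width $h\le\pi/2$. For System II, take $\theta^*=0$ and $h=\pi$. In both cases the averages $\widetilde\theta_i$ lie in the same arc, and this remains true for smaller arcs with the same center.

Move each $\widetilde\theta_i$ toward $\theta^*$ by $\eta_0/2$, stopping at $\theta^*$ if it is reached, with tolerance $\eta_0/4$. This replaces $h$ by $\max\{h-\eta_0/4,\eta_0/4\}$. After $\lceil4\pi/\eta_0\rceil$ steps we have $h\le\eta_0/4$.

Now number the agents of $\mathcal A$ by increasing coordinate in the direction $\theta^*+\pi/2$. At each further step, aim agent $j$ at the heading $\theta^*+j\eta_0/(8n)$, with tolerance $\eta_0/(32n)$. All headings stay within $\eta_0/4$ of $\theta^*$, so the required noises have modulus at most $\eta_0/2$. Consecutive headings differ by at least $\eta_0/(16n)$. Each gap between consecutive coordinates therefore grows by at least $v\eta_0/(32n)$ per step, and all gaps exceed $R$ after a bounded number of steps.

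(ii) Until their first contact, the two agents move freely. It suffices to bring two free agents within distance $\min_ir_i$.

Use a nominal control of modulus at most $\eta_0/2$. In $\lceil2\pi/\eta_0\rceil$ steps, make the two headings equal. The relative position $z=Z_i-Z_j$ then satisfies $|z|\le R':=R+2v\lceil2\pi/\eta_0\rceil$. In as many further steps, turn both agents together to a heading $\gamma$ with $z=-|z|\,u(\gamma+\pi/2)$. This does not change $z$.

Put $K=\lceil R'/(2v\sin(\eta_0/2))\rceil$, and choose $s\in[0,\eta_0/2]$ with $2vK\sin s=|z|$. Give the agents the headings $\gamma+s$ and $\gamma-s$ for $K$ steps. Since
$$u(\gamma+s)-u(\gamma-s)=2\sin s\;u(\gamma+\pi/2),$$
they arrive at the same point.

If the whole maneuver takes $T'$ steps, errors of at most $\delta$ in the controls change the final relative position by at most $2vT'^2\delta$. Choose $\delta\le\eta_0/2$ so that this is at most $\min_ir_i$.

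(iii) The $n$ angles $\widetilde\theta_i(0)$ lie in an arc of half-width $\pi-\pi/n$. Choose $\delta\in(0,\pi/4)$ with $\pi/2-\pi/n+2\delta\le\eta$. Move each angle toward the center of the arc by $\pi/2-\pi/n+\delta$, stopping at the center if it is reached, with tolerance $\delta$. All new headings then lie within $\pi/2$ of the center. $\square$

## Appendix B. Proof of Lemma 3.2

By (3.1), $Z_i+b\,u(\psi_i)$ is a martingale with bounded increments. The first estimate follows from the maximal form of Azuma's inequality, applied to each coordinate.

For the second estimate, let $A$ and $B$ be independent and uniform on $[-\eta_0/2,\eta_0/2]$. The pair $(A+B,A-B)$ has density $1/(2\eta_0^2)$ on a subset of $[-\eta_0,\eta_0]^2$. By (A), we may therefore generate the pairs $(\xi_i(2k),\xi_i(2k+1))$ independently as follows. With probability $p_0=2\rho^2\eta_0^2$, the index $k$ is marked and the pair is $(A_k+B_k,A_k-B_k)$. Otherwise the pair is drawn from the residual law.

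The variable $B_k$ affects $\psi_i(2k+1)$ and no other heading. Condition on everything except the variables $B_k$ with $k$ marked and $k<\lfloor t/2\rfloor$. Then $Z_i(t)$ is a constant plus a sum of independent terms $v\,u(\gamma_k+B_k)$, with fixed angles $\gamma_k$.

For $y\in\mathbb R^2$ with $|y|\le1/v$, the scalar product $V=v\,y\cdot u(\gamma+B)$ satisfies $|V|\le1$. It is nonconstant when $y\neq0$. By compactness, its variance is at least $c|y|^2$, uniformly in $\gamma$ and in the direction of $y$. Let $V'$ be an independent copy of $V$. Since $\cos x\le1-x^2/4$ for $|x|\le2$,
$$
|\mathbb E\,u(V)|^2=\mathbb E\cos(V-V')\le1-c|y|^2.
$$
Averaging over the marks gives
$$|\mathbb E\,u(y\cdot Z_i(t))|\le(1-cp_0|y|^2)^{\lfloor t/2\rfloor}\qquad(|y|\le1/v).$$

Esseen's concentration inequality [16] states that, for every random vector $Z$ in $\mathbb R^2$ and every $R>0$,
$$
\sup_zP(|Z-z|\le R)\le CR^2\int_{|y|\le1/R}|\mathbb E\,u(y\cdot Z)|\,dy,
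$$
with an absolute constant $C$. This proves the second estimate for $R\ge v$ and $t\ge2$. The remaining cases follow by enlarging $C$. $\square$
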